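\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{problem}[lemma]{Problem}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\countball}{B_{\mathsf{count}}}

\title{Approximating Optimal Private Noise \\ for Linear Queries Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a few structured statistics, differentially private noise can be both efficient and optimal within a natural family. For general linear queries, polynomial-time algorithms come within polylogarithmic factors of the best mechanism in the high-privacy regime. It is natural to ask whether an algorithm that sees the whole sensitivity space can come arbitrarily close.

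This paper shows that it cannot, unless $\mathsf{NP} \subseteq \mathsf{BPP}$. We consider worst-case mean squared error in the add-remove model, with all possible records listed in the input. For every fixed $\eps > 0$, it is NP-hard to approximate the optimal error of $\eps$-differential privacy within a factor of $1 + c\min(\eps,1)^4$. This holds for counting queries, and it also holds for statistics whose $K$-norm ball is exactly the Count ball of Joseph and Yu. For counting queries and large fixed $\eps$, the factor grows to $c\sqrt{\eps/\log\eps}$, so no constant ratio is achievable across all privacy levels. Both results extend to $(\eps,\delta)$-privacy with small $\delta$. The main tool is a way of copying a statistic so that arbitrary mechanisms must split their privacy budget as independent noise does.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The most basic task in differential privacy (DP)~\cite{DMNS06} is to release the sum of a database of records from a known set $\calX \subset \R^d$. Equivalently, the task is to answer $d$ linear queries. For a single count or a single bounded sum, the best noise is known exactly~\cite{GRS12,GV12}. For general $\calX$, Hardt and Talwar~\cite{HT10} introduced the $K$-norm mechanism, which adapts to the convex hull $CH(\calX \cup -\calX)$. Its refinements run in polynomial time and, in the high-privacy regime, have error within polylogarithmic factors of the best mechanism for the given $\calX$~\cite{BDKT12,NTZ13}.

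Joseph and Yu~\cite{JY24} made the case that the remaining factors matter, even when they are constants. They studied three statistics, Sum, Count, and Vote, and gave a fast sampler for the best $K$-norm mechanism of each. Every statistic needed its own analysis, and optimality was measured against other $K$-norm mechanisms. This raises the question of whether the analysis can be automated and completed. Is there an efficient algorithm that reads $\calX$ and is nearly as accurate as \emph{every} private mechanism for it?

\subsection{Contributions}

We give a negative answer for two problems. In both, the input lists every record of $\calX$, so algorithms may take time polynomial in $|\calX|$. Error is expected squared $\ell_2$ error on the worst database, and neighboring databases differ by adding or removing one record.

\begin{problem}[Restricted Count]
\label{prob:restricted}
Each record lies in $\{0,1,2\}^d$ and has at most $k$ nonzero entries. All such vectors in $\{0,2\}^d$ are records, and the input specifies which others are.
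\end{problem}

\begin{problem}[Counting Queries]
\label{prob:counting}
The records form an arbitrary subset of $\{0,1\}^d$.
\end{problem}

In every instance of Restricted Count, $CH(\calX \cup -\calX) = 2\countball$, where $\countball$ is the Count ball of~\cite{JY24} with contribution bound $k$. The best $K$-norm mechanism is therefore known and fast. The best mechanism is nevertheless hard to approach.

\begin{theorem}[Informal]
\label{thm:informal1}
There are absolute constants $c > 0$ and $k_0$ such that, for every fixed $\eps > 0$, approximating the optimal $\eps$-DP error within $1 + c\min(\eps,1)^4$ is NP-hard. This holds for Restricted Count with $k = k_0\lceil\eps\rceil$ and for Counting Queries.
\end{theorem}

\begin{theorem}[Informal]
\label{thm:informal2}
For every sufficiently large fixed $\eps$, approximating the optimal $\eps$-DP error for Counting Queries within $c\sqrt{\eps/\log\eps}$ is NP-hard.
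\end{theorem}

Both theorems also constrain mechanisms. Unless $\mathsf{NP} \subseteq \mathsf{BPP}$, no polynomial-time private algorithm achieves these ratios, even with biased or data-dependent noise. The algorithm may even be $(\eps,\delta)$-DP while competing only against $\eps$-DP mechanisms. Here $\delta$ is a small constant depending on $\eps$ in Theorem~\ref{thm:informal1}, and $\delta = 1/d$ in Theorem~\ref{thm:informal2}.

The difficulty in proving Theorem~\ref{thm:informal1} is that it needs a lower bound against all mechanisms with essentially no loss in the leading constant. We obtain one by making many copies of each coordinate and letting a record touch any choice of copies. The empirical distributions of the errors must then obey nearly the same privacy constraints as independent noise. This turns mechanism design into the allocation of a privacy budget. We then find coordinates whose error is a concave function of their budget, which rewards all-or-nothing allocations.

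The same tool shows that the restriction in Problem~\ref{prob:restricted} is what makes it hard. For the unrestricted Sum and Count statistics with fixed $k$ and $\eps$, independent staircase noise is optimal among all $\eps$-DP mechanisms as $d \to \infty$ (Theorem~\ref{thm:unrestricted}).

Our results have three limitations. The constant $c$ is very small. The gap vanishes as $\eps \to 0$, and the reductions use the fact that a database holds a whole number of copies of each record; we prove nothing about the fractional databases of~\cite{HT10}. Finally, the hardness lies in finding good noise. Given a solution to the underlying NP-hard instance, the noise that we construct is easy to sample.

\subsection{Related Work}

Awan and Slavkovi\'c~\cite{AS21} identified the best $K$-norm mechanism under several orderings. Efficient implementations are known for Sum, Count, and Vote~\cite{JY24} and for partially ordered data~\cite{JRY24}. Within the Gaussian family, the best noise solves a convex program~\cite{ENU20,NT23}. Recent work has also determined optimal pure DP rates, up to constants, for particular statistics such as covariance~\cite{DNM26}. We are not aware of an earlier hardness result for approximating the optimal central-model error of explicitly given linear queries.

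Known computational barriers to private query release~\cite{DNRRV09,UV11,U13} rely on cryptographic assumptions and a data universe too large to enumerate. They do not apply when time $\poly(|\calX|)$ is allowed. Murtagh and Vadhan~\cite{MV16} showed that computing optimal composition parameters is $\#\mathsf{P}$-complete, but that problem has an approximation scheme. Hereditary discrepancy is NP-hard to approximate within any factor below 2~\cite{AGH17}, but its known relation to private error loses polylogarithmic factors~\cite{NTZ13}, so that hardness does not transfer.

Several ingredients of our proofs are old. Averaging over databases to obtain oblivious noise appears in~\cite{BDKT12}. Lemma~\ref{lem:copies} is in the spirit of finite de Finetti theorems~\cite{DF80}. Lemma~\ref{lem:rounding} is a stable form of the optimality of geometric noise~\cite{GRS12}. We also use the conflict graph on literal occurrences from Karp's reduction~\cite{K72} and a packing argument as in~\cite{HT10}.

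\section{Preliminaries}
\label{sec:prelims}

A \emph{domain} is a set $\calX \subset \R^d$ of records. A database $X$ is a finite multiset of records, and $T(X)$ is its sum. Proofs for this section appear in Appendix~\ref{app:prelims}.

\begin{definition}
Two databases are \emph{neighbors} if one is obtained by adding a record to the other. A mechanism $\calM$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\calM(X) \in S] \le e^\eps \Pr[\calM(X') \in S] + \delta$ for all neighbors $X,X'$ and measurable $S$. Its \emph{error} is $\sup_X \E\|\calM(X) - T(X)\|_2^2$. We write $\OPT_{\eps,\delta}(\calX)$ for the infimum of the error over all $(\eps,\delta)$-DP mechanisms.
\end{definition}

\subsection{Private Noise}

\begin{definition}
A random vector $Y \in \R^d$ is \emph{$(\eps,\delta)$-private for} $Z \subset \R^d$ if
\[
\E\varphi(Y) \le e^\eps\, \E\varphi(Y+z) + \delta
\]
for all $z \in Z \cup -Z$ and all measurable $\varphi \colon \R^d \to [0,1]$. If $Y$ is $(b,0)$-private for $\{z\}$, we say that the shift $z$ \emph{costs} at most $b$.
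\end{definition}

If $Y$ is $(\eps,0)$-private for $\calX$, then releasing $T(X) + Y$ is $\eps$-DP. Costs add across independent blocks of coordinates. \emph{Geometric noise with rate $a$} takes the value $n \in \Z$ with probability proportional to $e^{-a|n|}$. Under this noise the shift 1 costs $a$, and the variance is
\[
V(a) = \sum_{j \ge 1} 2je^{-aj} = \frac{2e^{-a}}{(1-e^{-a})^2} \le \frac{2}{a^2}.
\]
Conversely, running any mechanism on a random database produces private noise.

\begin{lemma}
\label{lem:average}
Let $\calM$ be $(\eps,\delta)$-DP and let $Z \subseteq \calX$ be finite. Form $X$ by taking, independently for each $z \in Z$, a number of copies of $z$ uniform in $\{0,\ldots,n-1\}$. Then $\calM(X) - T(X)$ is $(\eps,\delta + e^\eps/n)$-private for $Z$.
\end{lemma}

\subsection{Hardness}

In all hardness statements, $\eps$ is a fixed constant and domains are finite and listed explicitly.

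\begin{definition}
A class of domains is \emph{$F$-hard at $(\eps,\delta)$} if both of the following hold.
\begin{enumerate}
\item Given $\calX$ in the class and a number $A$, it is NP-hard to distinguish $\OPT_{\eps,0}(\calX) \le A$ from $\OPT_{\eps,\delta}(\calX) > FA$.
\item Unless $\mathsf{NP} \subseteq \mathsf{BPP}$, no randomized polynomial-time algorithm with input $(\calX,X)$ is, for every $\calX$ in the class, an $(\eps,\delta)$-DP mechanism with error at most $F \cdot \OPT_{\eps,0}(\calX)$.
\end{enumerate}
\end{definition}

By Lemma~\ref{lem:average}, both parts follow from statements about noise.

\begin{lemma}
\label{lem:template}
Let $F' > F \ge 1$ be constants and let $\delta \ge 1/\poly(d)$. Suppose a polynomial-time reduction maps each instance of an NP-hard promise problem to a domain $\calX$ in the class, a subset $Z \subseteq \calX$, a rational $A > 0$, and a polynomial-time computable loss $\ell$ with $0 \le \ell(y) \le \min(\|y\|_2^2, A\poly(d))$. Suppose also that:
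\begin{itemize}
\item on yes-instances, some $Y$ that is $(\eps,0)$-private for $\calX$ has $\E\|Y\|_2^2 \le A$;
\item on no-instances, every $Y$ that is $(\eps,2\delta)$-private for $Z$ has $\E\ell(Y) \ge F'A$.
\end{itemize}
Then the class is $F$-hard at $(\eps,\delta)$.
\end{lemma}

We reduce from the following two problems.

\begin{lemma}[\cite{F98}]
\label{lem:sat}
There is a constant $\gamma \in (0,1)$ with the following property. Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs five times. It is NP-hard to distinguish satisfiable formulas from those in which every assignment leaves at least a $\gamma$ fraction of the clauses unsatisfied.
\end{lemma}

\begin{lemma}[\cite{DGKR05}]
\label{lem:cover}
For every $k \ge 3$, it is NP-hard to distinguish $k$-uniform hypergraphs on $N$ vertices that have a vertex cover of size at most $2N/k$ from those whose vertex covers all have size at least $N/2$.
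\end{lemma}

The reduction in~\cite{DGKR05} gives covers of relative weight at most $\frac{1}{k-1} + \eta$ or at least $1-\eta$, for any $\eta > 0$. The weaker, unweighted form above follows by duplicating vertices.

\subsection{Copies}
\label{subsec:copies}

Fix a finite set $U$, a block dimension $m$, and a number of copies $R$. A vector $y$ has one block $y_{u,i} \in \R^m$ for each $u \in U$ and $i \in [R]$.

\begin{definition}
A \emph{pattern} of length $k$ is a list $(u_1,z_1),\ldots,(u_k,z_k)$ of elements of $U \times \R^m$, with repetition allowed. It has one \emph{record} for each tuple of distinct indices $i_1,\ldots,i_k \in [R]$. This record equals $z_j$ in block $(u_j,i_j)$ for each $j$ and is zero elsewhere.
\end{definition}

For a random vector $Y$ and a function $\varphi$ on $\R^m$, write
\[
\mu_u(\varphi) = \frac1R \sum_{i=1}^R \varphi(Y_{u,i}) \qquad \text{and} \qquad \varphi^z(x) = \varphi(x+z).
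\]
The next lemma says that the product of the random empirical distributions $\mu_u$ is itself nearly private. It makes no assumption about the dependence between blocks, and its bound does not involve $|U|$. We write $x_+ = \max(x,0)$.

\begin{lemma}
\label{lem:copies}
Let $Y$ be $(\eps,\delta)$-private for the records of the pattern $(u_1,z_1),\ldots,(u_k,z_k)$. Fix measurable $\varphi_1,\ldots,\varphi_k \colon \R^m \to [0,1]$ and let
\[
D = \prod_{j=1}^k \mu_{u_j}(\varphi_j) - e^\eps \prod_{j=1}^k \mu_{u_j}(\varphi_j^{z_j}), \qquad \xi = \delta + \frac{3k^2e^{2\eps}}{R}.
\]
Then $\E[D_+^2] \le \xi$.
\end{lemma}

In particular, a record that can touch any $k$ copies of a block forces an even split of the budget.

\begin{lemma}
\label{lem:split}
In Lemma~\ref{lem:copies}, suppose the pattern is $(u,z)$ repeated $k$ times. Let $I$ be uniform on $[R]$ and independent of $Y$. Then $Y_{u,I}$ is $(\eps/k,\ \xi^{1/(2k)})$-private for $\{z\}$.
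\end{lemma}

\section{Sum and Count}
\label{sec:unrestricted}

We begin with the unrestricted statistics of~\cite{JY24}. A Sum record has $\|x\|_0 \le k$ and $\|x\|_\infty \le 1$, and a Count record is also nonnegative. Let $\sigma^2(a)$ be the least second moment of a real random variable that is $(a,0)$-private for $[0,1]$. Geng and Viswanath~\cite{GV12} showed that staircase noise attains it.

\begin{theorem}
\label{thm:unrestricted}
Fix $k$ and $\eps$. For both Sum and Count, $\OPT_{\eps,0}/d \to \sigma^2(\eps/k)$ as $d \to \infty$.
\end{theorem}

The proof, in Appendix~\ref{app:unrestricted}, views the $d$ coordinates as copies of one block and applies Lemma~\ref{lem:split}. Here a mechanism has no allocation to choose, because every shift receives the budget $\eps/k$. In the next section, only the largest shift is pinned down in this way.

\section{Restricted Count}
\label{sec:restricted}

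\begin{theorem}
\label{thm:restricted}
There are absolute constants $c > 0$ and $k_0$ such that, for every $\eps > 0$, there is a constant $\delta > 0$ for which Restricted Count with $k = k_0\lceil\eps\rceil$ is $(1 + c\min(\eps,1)^4)$-hard at $(\eps,\delta)$.
\end{theorem}

The reduction rests on one family of distributions. Consider twice a geometric variable plus a centered coin flip with odds $e^t$. The geometric part protects the shift 2, and the coin hides parity. Biasing the coin raises the cost of the shift 1 by at most $t$, and it lowers the coin's variance from $1/4$ to $1/4 - \theta(t)$, where
\[
\theta(t) = \tfrac14\tanh^2(t/2) \approx t^2/16.
\]
The cost is linear and the gain is quadratic. Coordinates that share a budget therefore do best by giving all of it to one of them. We use that choice to select a true literal from each clause.

\subsection{Restricted Count Construction}

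With $\gamma$ from Lemma~\ref{lem:sat}, set
\[
k_0 = \lceil 2000/\gamma \rceil, \quad h = \lceil\eps\rceil, \quad k = k_0h, \quad \beta = \eps/h, \quad a = \eps/k = \beta/k_0.
\]
Thus $\min(\eps,1)/2 \le \beta \le 1$. We express errors using
\[
B = 12V(a) + \tfrac34 - \theta(\beta) \qquad \text{and} \qquad \Gamma = \gamma\beta^2/100.
\]

Take a formula as in Lemma~\ref{lem:sat} with $N$ clauses, and let $U$ be its $3N$ literal occurrences. A \emph{group} is either the three occurrences in a clause or a pair of occurrences that negate each other. Each clause meets at most 13 groups. We use blocks of dimension $m = 1$, so $d = 3NR$, and two kinds of patterns:
\begin{enumerate}
\item for each $u \in U$, the pair $(u,2)$ repeated $k$ times;
\item for each group $C$, the pairs $(u,1)$ with $u \in C$, each repeated $h$ times.
\end{enumerate}
Let $Z$ be the set of records of these patterns. The domain $\calX$ consists of $Z$ and all vectors in $\{0,2\}^d$ with at most $k$ nonzero entries. Since $3h \le k$, this is an instance of Restricted Count.

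\subsection{Satisfiable Formulas Admit Accurate Noise}

\begin{lemma}
\label{lem:yes}
If the formula is satisfiable, then some $Y$ that is $(\eps,0)$-private for $\calX$ has $\E\|Y\|_2^2 \le RN(B + 0.1\Gamma)$.
\end{lemma}

\begin{proof}
Fix a satisfying assignment and select one true occurrence from each clause. Every group contains at most one selected occurrence. Let $t = \beta - 13a$. Independently for each coordinate, set $Y_{u,i} = 2G + H - \E H$. Here $G$ is geometric with rate $a$, and $H \in \{0,1\}$ is an independent coin that has odds $e^t$ if $u$ is selected and is fair otherwise.

The value of $Y_{u,i}$ determines $G$ and $H$. The shift 2 changes $G$ by one, so it costs $a$. The shift 1 flips $H$ and changes $G$ by at most one, so it costs at most $a+t$ if $u$ is selected and at most $a$ otherwise. A record in $\{0,2\}^d$ therefore costs at most $ka = \eps$, and a group record costs at most $h(3a+t) \le \eps$.

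The error is $RN(12V(a) + 3/4 - \theta(t))$. Since $\theta'(b) \le b/8$, we have $\theta(\beta) - \theta(t) \le 13\beta^2/(8k_0) \le 0.1\Gamma$.
\end{proof}

\subsection{Accurate Noise Nearly Satisfies the Formula}

The converse must handle arbitrary real-valued, correlated errors. We first separate the error of a coordinate into the variance of geometric noise and the squared distance to an even integer. Let $\psi(x) = \dist(x,2\Z)^2$.

\begin{lemma}
\label{lem:rounding}
If a real random variable $W$ is $(a,\delta)$-private for $\{2\}$, then for every integer $J \ge 1$,
\[
\E\min\big(W^2,(2J+1)^2\big) \ge \E\psi(W) + \sum_{j=1}^J 8j\,(e^{-aj} - 4j\delta).
\]
\end{lemma}

For large $J$ and small $\delta$, the sum is close to $4V(a)$. The only way to save error is therefore to make $\mu_u(\psi)$ small. We show that pushing it below $1/4$ reveals a budget $b_u$ spent on the shift 1, and that the saving is at most about $\theta(b_u)$. Lemma~\ref{lem:copies} implies that the budgets in most groups sum to at most about $\beta$. The occurrences with large budgets then form a consistent assignment, and every clause that this assignment misses loses part of its saving.

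\begin{lemma}
\label{lem:no}
There are constants $R \ge k$, $J$, and $\delta > 0$, depending only on $\eps$, with the following property. Suppose every assignment leaves at least $\gamma N$ clauses unsatisfied, and $Y$ is $(\eps,2\delta)$-private for $Z$. Then the loss $\ell(y) = \sum_{u,i}\min(y_{u,i}^2,(2J+1)^2)$ satisfies $\E\ell(Y) \ge RN(B + 0.8\Gamma)$.
\end{lemma}

Theorem~\ref{thm:restricted} follows from Lemmas~\ref{lem:template}, \ref{lem:yes}, and~\ref{lem:no}. The remaining proofs appear in Appendix~\ref{app:restricted}.

Since $|Z| = O(d)$ and $\delta$ is constant, the hard databases have only $O(d)$ records. A constant gap is also the most that Restricted Count allows for fixed $k$ and $\eps$. Lemmas~\ref{lem:average} and~\ref{lem:rounding} give $\OPT_{\eps,0} \ge 4V(\eps)d$, while the Laplace mechanism has error $8k^2d/\eps^2$.

\section{Counting Queries}
\label{sec:counting}

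\subsection{Counting Queries Are Hard at Every Privacy Level}

\begin{theorem}
\label{thm:counting}
There is an absolute constant $c > 0$ such that, for every $\eps > 0$, there is a constant $\delta > 0$ for which Counting Queries is $(1 + c\min(\eps,1)^4)$-hard at $(\eps,\delta)$.
\end{theorem}

The previous reduction needs contributions of two sizes, one twice the other. Boolean functions provide them in the Fourier basis. A character has one Fourier coefficient of magnitude 1, and the product of a character with $(-1)^{y_1y_2}$ has four of magnitude $1/2$. Because squared $\ell_2$ error is invariant under rotation, we can run the reduction in that basis. Appendix~\ref{app:counting} gives the details.

\subsection{The Gap Grows With $\eps$}
\label{subsec:large}

\begin{theorem}
\label{thm:large}
There are absolute constants $c > 0$ and $\eps_0$ such that, for every $\eps \ge \eps_0$, Counting Queries is $c\sqrt{\eps/\log\eps}$-hard at $(\eps,1/d)$.
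\end{theorem}

A large gap requires a block whose error jumps as its budget falls. We let the shifts of a block be the $Q$ words of a binary code of length $m = O(\log Q)$. With a budget slightly above $\ln Q$, the noise can usually be zero. With a budget slightly below $\ln Q$, packing forces error $\Omega(m)$. Halving the budget from there loses only a constant factor, because Laplace noise then has error $O(m)$. Thus one noisy block can subsidize many nearly exact blocks, and the noisy blocks must form a vertex cover.

Let $k$ be the largest integer with $2k^2\ln(5k) \le \eps$, and assume that $k \ge 3$. Set $Q = \lceil 4e^{\eps/k} \rceil$ and $m = \lceil 8\ln Q \rceil$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most an $e^{-m/8} \le 1/Q$ fraction of $\{0,1\}^m$. We can therefore greedily choose a code $\mathcal{C} \subset \{0,1\}^m$ of $Q$ words with pairwise Hamming distances at least $m/4$.

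Take a $k$-uniform hypergraph with vertex set $U$ of size $N$. For each edge $\{u_1,\ldots,u_k\}$ and all $z_1,\ldots,z_k \in \mathcal{C}$, include the pattern $(u_1,z_1),\ldots,(u_k,z_k)$. Let $\calX \subset \{0,1\}^d$, where $d = RNm$, be the set of their records.

\begin{lemma}
\label{lem:large_yes}
If there is a vertex cover of size at most $2N/k$, then some $Y$ that is $(\eps,0)$-private for $\calX$ has $\E\|Y\|_2^2 \le 1300d/k$.
\end{lemma}

\begin{lemma}
\label{lem:large_no}
There is a choice of $R = O_\eps(N^k)$ with the following property. Suppose every vertex cover has size at least $N/2$, and $Y$ is $(\eps,2/d)$-private for $\calX$. Then the loss $\ell(y) = \sum_{u,i}\min(\|y_{u,i}\|_2^2,m)$ satisfies $\E\ell(Y) \ge d/128$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:counting}.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
The domain has at most $(NQR)^k$ records, which is polynomial in $N$ for fixed $\eps$. Apply Lemma~\ref{lem:template} to the problem in Lemma~\ref{lem:cover}, with $Z = \calX$, $A = 1300d/k$, $F' = k/(128 \cdot 1300)$, and $F = F'/2$. Our choice of $k$ gives $k = \Theta(\sqrt{\eps/\log\eps})$.
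\end{proof}

\appendix

\section{Proofs For Preliminaries}
\label{app:prelims}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Integrating over level sets extends the DP inequality from events to functions $\varphi$ with values in $[0,1]$. Fix $z \in Z$, and let $X'$ be $X$ with one more copy of $z$. Write $Y = \calM(X) - T(X)$ and $Y' = \calM(X') - T(X')$. Conditioning on $X$ and using $T(X') = T(X) + z$ gives
\[
\E\varphi(Y) \le e^\eps\,\E\varphi(Y'+z) + \delta \qquad \text{and} \qquad \E\varphi(Y') \le e^\eps\,\E\varphi(Y-z) + \delta.
\]
The laws of $X$ and $X'$ have total variation distance $1/n$, so those of $Y$ and $Y'$ have distance at most $1/n$. Replacing $Y'$ by $Y$ therefore loses at most $e^\eps/n$ in either inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:template}]
On yes-instances, adding the noise $Y$ shows that $\OPT_{\eps,0}(\calX) \le A$. Let $n$ be a power of two in $[e^\eps/\delta,4e^\eps/\delta]$, and draw $X$ as in Lemma~\ref{lem:average}. This takes polynomial time. On no-instances, that lemma shows that every $(\eps,\delta)$-DP mechanism has $\E\ell(\calM(X) - T(X)) \ge F'A$. Since $\ell(y) \le \|y\|_2^2$, its error is at least $F'A$. This proves the first part.

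For the second part, suppose such an algorithm exists, and run it on $X$. Its expected loss is at most $FA$ on yes-instances and at least $F'A$ on no-instances. The loss lies in $[0,A\poly(d)]$, so by Hoeffding's inequality polynomially many independent runs distinguish the two cases with bounded error.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:copies}]
Regard $D_+$ as a function of $Y$. It takes values in $[0,1]$. Adding a record of the pattern changes at most $k$ blocks. It therefore changes each empirical average by at most $k/R$, each of the two products by at most $k^2/R$, and $D_+$ by at most $\lambda = (1+e^\eps)k^2/R$.

Fix distinct $i_1,\ldots,i_k$. Apply privacy, for the corresponding record, to the function $y \mapsto D_+(y)\prod_j\varphi_j(y_{u_j,i_j})$. This gives
\[
\E\Big[D_+\prod_j\varphi_j(Y_{u_j,i_j})\Big] - e^\eps\,\E\Big[D_+\prod_j\varphi_j^{z_j}(Y_{u_j,i_j})\Big] \le e^\eps\lambda + \delta.
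\]
At most a $k^2/(2R)$ fraction of the tuples in $[R]^k$ repeat an index, and for these the left side is at most 1. The average of the left side over all of $[R]^k$ is $\E[D_+D] = \E[D_+^2]$. Hence $\E[D_+^2] \le \delta + e^\eps\lambda + k^2/(2R) \le \xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Take every $\varphi_j = \varphi$. Then $\mu_u(\varphi)^k \le e^\eps\mu_u(\varphi^z)^k + D_+$, so
\[
\mu_u(\varphi) \le e^{\eps/k}\mu_u(\varphi^z) + D_+^{1/k}.
\]
Take expectations, noting that $\E\mu_u(\varphi) = \E\varphi(Y_{u,I})$ and, by Jensen's inequality, $\E[D_+^{1/k}] \le \xi^{1/(2k)}$. Privacy for a record includes its negation, so the same argument applies to $-z$.
\end{proof}

\section{Proofs For Sum and Count}
\label{app:unrestricted}

\begin{proof}[Proof of Theorem~\ref{thm:unrestricted}]
Independent staircase noise with parameter $\eps/k$ is private for every record of either domain. This gives the upper bound.

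For the lower bound, choose for each $d$ an $\eps$-DP mechanism with error at most $\OPT_{\eps,0} + 1$. Let $S_1 \subseteq S_2 \subseteq \cdots$ be finite subsets of $[0,1]$ with dense union. View the coordinates as $R = d$ copies of a single block $u$. Let $Z$ contain, for each $z \in S_d$, the records of the pattern that repeats $(u,z)$ exactly $k$ times. These records lie in both domains.

Lemma~\ref{lem:average} with $n = d$, followed by Lemma~\ref{lem:split}, yields a real random variable $W_d$ that is $(\eps/k,o(1))$-private for $S_d$ and has $\E W_d^2 \le (\OPT_{\eps,0}+1)/d$. These second moments are bounded, so the laws are tight. Along a subsequence attaining $\liminf \OPT_{\eps,0}/d$, they converge weakly to the law of some $W$, and $\E W^2 \le \liminf \OPT_{\eps,0}/d$.

For continuous $\varphi \colon \R \to [0,1]$, we obtain $\E\varphi(W) \le e^{\eps/k}\E\varphi(W \pm z)$ for a dense set of $z \in [0,1]$. Dominated convergence extends this to all $z \in [0,1]$, and regularity of Borel measures extends it to measurable $\varphi$. Hence $\E W^2 \ge \sigma^2(\eps/k)$.
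\end{proof}

\section{Proofs For Restricted Count}
\label{app:restricted}

\begin{proof}[Proof of Lemma~\ref{lem:rounding}]
Write $W = 2n + r$ with $n \in \Z$ and $r \in [-1,1)$, and let $p = (1+r)/2$. Then $\psi(W) = r^2$ and
\[
W^2 = r^2 + 4p\,n(n+1) + 4(1-p)\,n(n-1) = \psi(W) + \sum_{j \ge 1} 8jf_j,
\]
where
\[
f_j = p\,\ind{n \ge j} + p\,\ind{n \le -1-j} + (1-p)\,\ind{n \ge 1+j} + (1-p)\,\ind{n \le -j}.
\]
We have $0 \le f_j \le 1$ and $f_0 = 1$. Keeping only the terms with $j \le J$ therefore gives
\[
\min\big(W^2,(2J+1)^2\big) \ge \psi(W) + \sum_{j=1}^J 8jf_j.
\]
Shifting $W$ by $\pm2$ leaves $p$ unchanged, so each of the four terms of $f_j$ is a shift of the corresponding term of $f_{j-1}$. Applying privacy to each term gives $\E f_j \ge e^{-a}\E f_{j-1} - 4\delta$. By induction, $\E f_j \ge e^{-aj} - 4j\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
Let $\eta = \Gamma/100$, so that $\eta \le \beta/10$, and let $\xi = 2\delta + 3k^2e^{2\eps}/R$. First choose $J$ large, and then choose $R$ large and $\delta$ small, so that
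\begin{equation}
\label{eq:choices}
\sum_{j=1}^J 8j\big(e^{-aj} - 4j\xi^{1/(2k)}\big) \ge 4V(a) - \eta
\qquad \text{and} \qquad
\frac{8\xi}{\eta^{6h}(1-e^{-\eta})^2} \le \eta.
\end{equation}
These choices depend only on $\eps$.

\medskip\noindent\underline{Step 1: gains.}
Define the \emph{gain} of $u$ to be the random variable $g_u = 1/4 - \mu_u(\psi) \le 1/4$. Apply Lemma~\ref{lem:split} to the patterns of the first kind, and then apply Lemma~\ref{lem:rounding}. By~\eqref{eq:choices},
\begin{equation}
\label{eq:loss}
\E\ell(Y) \ge R\sum_{u \in U}\big(4V(a) + \tfrac14 - \eta - \E g_u\big).
\end{equation}
It remains to bound the total gain.

\medskip\noindent\underline{Step 2: budgets.}
Let $s(x) = 1/2 - \dist(x,2\Z)$, with positive and negative parts $s_+$ and $s_-$. Then $1/4 - \psi = s - s^2$. Also $s(x+1) = -s(x)$, so $s_+(x+1) = s_-(x)$. Put $p_u = \mu_u(s_+)$ and $q_u = \mu_u(s_-)$. By Jensen's inequality,
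\[
g_u \le (p_u - q_u) - (p_u + q_u)^2.
\]
If $g_u \le \eta$, set $b_u = 0$. Otherwise $p_u > q_u + \eta$, and we set $b_u = \ln(p_u/q_u) \in (0,\infty]$. In that case the right side above equals $x\tanh(b_u/2) - x^2$ with $x = p_u + q_u$, which is at most $\theta(b_u)$. In both cases,
\begin{equation}
\label{eq:gain}
g_u \le \theta(b_u) + \eta.
\end{equation}

\medskip\noindent\underline{Step 3: groups rarely overspend.}
Say that a group $C$ \emph{overspends} if $\sum_{u \in C}b_u > \beta + \eta$. For each fixed subset $C' \subseteq C$, apply Lemma~\ref{lem:copies} to the pattern of $C$, which has length at most $k$. Use the test function $s_+$ for members of $C'$ and the constant 1 for the others. This shows that
\[
D_{C'} = \prod_{u \in C'}p_u^h - e^{h\beta}\prod_{u \in C'}q_u^h \qquad \text{satisfies} \qquad \E[(D_{C'})_+^2] \le \xi.
\]
If $C$ overspends, then for $C' = \{u \in C : b_u > 0\}$ we have
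\[
D_{C'} = \Big(\prod_{u \in C'}p_u^h\Big)\Big(1 - e^{-h(\sum_{u \in C}b_u - \beta)}\Big) \ge \eta^{3h}(1-e^{-\eta}).
\]
There are at most eight subsets $C'$. By Markov's inequality, a union bound, and~\eqref{eq:choices}, $C$ overspends with probability at most $\eta$.

Call a clause \emph{bad} if some group that meets it overspends, and \emph{good} otherwise. The number $N_{\mathrm{bad}}$ of bad clauses has $\E N_{\mathrm{bad}} \le 13\eta N$.

\medskip\noindent\underline{Step 4: decoding.}
Fix a realization of $Y$. Call an occurrence \emph{heavy} if it lies in a good clause and $b_u > 0.6\beta$. Two heavy occurrences cannot negate each other, because their group would overspend. Some assignment therefore makes all heavy occurrences true. By hypothesis, at least $\gamma N$ clauses have no heavy occurrence, and at least $\gamma N - N_{\mathrm{bad}}$ of these are good.

The logarithmic derivative of $\theta(b)/b$ is $2/\sinh b - 1/b$, which is positive on $(0,2]$. Every good clause $C$ therefore satisfies
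\[
\sum_{u \in C}\theta(b_u) \le \frac{\theta(\beta+\eta)}{\beta+\eta}\sum_{u \in C}b_u \le \theta(\beta+\eta) \le \theta(\beta) + \eta.
\]
If $C$ also has no heavy occurrence, then $\theta(b) \le b^2/16$ gives
\[
\sum_{u \in C}\theta(b_u) \le \frac{0.6\beta \cdot 1.1\beta}{16} \le \theta(\beta) - \frac{\beta^2}{100}.
\]
The last step uses $\theta(\beta) \ge \beta^2\theta(1) \ge 0.053\beta^2$, which follows from the concavity of $\tanh$ on $[0,\infty)$. A bad clause has total gain at most $3/4$. Combining these bounds with~\eqref{eq:gain},
\[
\sum_{u \in U}g_u \le N(\theta(\beta) + 4\eta) - \frac{\beta^2}{100}(\gamma N - N_{\mathrm{bad}}) + \frac34N_{\mathrm{bad}} \le N(\theta(\beta) + 4\eta - \Gamma) + N_{\mathrm{bad}}.
\]
Taking expectations and substituting into~\eqref{eq:loss} gives
\[
\E\ell(Y) \ge RN(B + \Gamma - 20\eta) = RN(B + 0.8\Gamma). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restricted}]
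Take $R$, $J$, and $\delta$ from Lemma~\ref{lem:no}. For fixed $\eps$, the domain has $O(d^k)$ records and can be listed in polynomial time. Fix a rational $A_0 \in [B + 0.2\Gamma, B + 0.3\Gamma]$ and let $A = RNA_0$. Since $V(a) \le 2k_0^2/\beta^2$, we have $A_0 \le 25k_0^2/\beta^2$. Lemmas~\ref{lem:yes} and~\ref{lem:no} verify the hypotheses of Lemma~\ref{lem:template} with
\[
F' = \frac{B + 0.8\Gamma}{A_0} \ge 1 + \frac{\Gamma}{2A_0} \ge 1 + \frac{\gamma\beta^4}{5000k_0^2}.
\]
The result follows from $\beta \ge \min(\eps,1)/2$.
\end{proof}

\section{Proofs For Counting Queries}
\label{app:counting}

\subsection{Proofs For Every Privacy Level}

\begin{proof}[Proof of Theorem~\ref{thm:counting}]
We keep the formula, the groups, and all constants from the proof of Theorem~\ref{thm:restricted}. We may assume that $N$ exceeds a constant depending on $\eps$, since taking disjoint copies of the formula preserves the promise.

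\medskip\noindent\underline{Construction.}
Use blocks of dimension 4 with coordinates indexed by $l \in \mathbb{F}_2^2$, and define $w \in \{\pm1\}^4$ by $w_l = (-1)^{l_1l_2}$. For each $u$ and $l$, include the pattern that repeats $(u,2e_l)$ exactly $k$ times. For each group $C$, include the pattern that repeats each $(u,w)$, $u \in C$, exactly $h$ times. Add one \emph{extra} coordinate for each $i \in [R]$. A record equals 2 on the extra coordinate $i$ if it uses the index $i$, and equals 0 there otherwise. Call the resulting set of records $\calX'$.

We now embed $\calX'$ in a Boolean cube. Choose $s$ with $|U| < 2^s \le 2|U|$, and identify $U$ with a set of nonzero vectors in $\mathbb{F}_2^s$. The queries are indexed by $(i',x,y) \in [R] \times \mathbb{F}_2^s \times \mathbb{F}_2^2$. Define a linear map $\Phi$ on the standard basis as follows:
\begin{itemize}
\item coordinate $l$ of block $(u,i)$ maps to $\frac14\ind{i'=i}(-1)^{u \cdot x + l \cdot y}$;
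\item the extra coordinate $i$ maps to $\frac14\ind{i'=i}$.
\end{itemize}
These images are orthogonal and have the same squared norm $\kappa = 2^{s-2}$. Thus $\Phi/\sqrt\kappa$ is an isometric embedding.

For every $y$, we have $\sum_l w_l(-1)^{l \cdot y} = \pm2$. So on the queries with $i' = i$, the image of either $2e_l$ or $w$ in block $(u,i)$ takes the values $\pm1/2$, and the extra coordinate contributes $1/2$. A record uses each index at most once. Hence $\calX = \Phi\calX'$ consists of vectors with entries in $\{0,1\}$.

\medskip\noindent\underline{Satisfiable formulas.}
Select occurrences as in Lemma~\ref{lem:yes}. Let $t = \beta - 13a$, $\zeta = aN^{-1/4}$, and $a' = a - \zeta/k$. Independently give each block the noise
\[
2(G_l)_{l \in \mathbb{F}_2^2} + (H - \E H)w,
\]
where the $G_l$ are independent geometric variables with rate $a'$, and the coin $H$ is as before. Give each extra coordinate independent Laplace noise of scale $2k/\zeta$. Call the resulting vector $Y'$.

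The shift $2e_l$ costs $a'$. The shift $w$ flips $H$ and changes each $G_l$ by at most one. It costs at most $4a' + t$ in a selected block and at most $4a'$ elsewhere. The extra coordinates of a record cost at most $\zeta$ in total. The two kinds of records therefore cost at most
\[
ka' + \zeta = \eps \qquad \text{and} \qquad h(12a' + t) + \zeta \le \eps.
\]
So $Y'$ is $(\eps,0)$-private for $\calX'$, and $\Phi Y'$ is $(\eps,0)$-private for $\calX$. As $N \to \infty$,
\[
\E\|Y'\|_2^2 = 4RN\big(12V(a') + \tfrac34 - \theta(t)\big) + \frac{8Rk^2}{\zeta^2} \le 4RN\big(B + 0.1\Gamma + o(1)\big).
\]
For large $N$, this gives $\E\|\Phi Y'\|_2^2 \le A$, where $A = 4\kappa RNA_0$.

\medskip\noindent\underline{Far-from-satisfiable formulas.}
Let $Y$ be $(\eps,2\delta)$-private for $\calX$, and let $Y' = \Phi^\top Y/\kappa$. Then $Y'$ is $(\eps,2\delta)$-private for $\calX'$, and $\kappa\|Y'\|_2^2 \le \|Y\|_2^2$. For each $l$, let $Y'^{(l)}$ keep only coordinate $l$ of each block. Under this projection, every element of the set $Z$ from Section~\ref{sec:restricted} is, up to sign, the image of a record in $\calX'$. So $Y'^{(l)}$ is $(\eps,2\delta)$-private for $Z$, and Lemma~\ref{lem:no} gives
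\[
\E\Big[\kappa\sum_l\ell(Y'^{(l)})\Big] \ge 4\kappa RN(B + 0.8\Gamma).
\]
The bracketed loss is efficiently computable, at most $\|Y\|_2^2$, and $O(A)$. Lemma~\ref{lem:template}, applied with all of $\calX$ as the subset, yields the same factor as in Theorem~\ref{thm:restricted}.
\end{proof}

\subsection{Proofs For Large $\eps$}

We use the notation of Section~\ref{subsec:large}. Since $Q \le 5e^{\eps/k}$ and $\eps/k \ge 6\ln15$, we have $m \le 8\eps/k + 8\ln5 + 1 \le 9\eps/k$.

\begin{proof}[Proof of Lemma~\ref{lem:large_yes}]
The noise is independent across blocks. Let $b = \ln(kQ) \le \eps/k + \ln(5k)$.

If $u$ is outside the cover, set $Y_{u,i} = \sum_{z \in \mathcal{C}}G_zz$, where the $G_z$ are independent geometric variables with rate $b$. Shifting by a codeword $z$ amounts to shifting $G_z$ by one, so it costs at most $b$. The second moment is at most $QmV(b) \le 3m/k$.

If $u$ is in the cover, give each coordinate of $Y_{u,i}$ independent Laplace noise of scale $2km/\eps \le 18$. A codeword has $\ell_1$ norm at most $m$, so it costs at most $\eps/(2k) \le b$. The second moment is at most $648m$.

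Every record meets at least one block of the second kind, so its total cost is at most
\[
(k-1)b + \frac{\eps}{2k} \le \eps - \frac{\eps}{2k} + k\ln(5k) \le \eps.
\]
The total error is at most $RN \cdot 3m/k + (2RN/k) \cdot 648m \le 1300d/k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large_no}]
Let $R = \lceil 2(16NQ)^k(2 + 3k^2e^{2\eps}) \rceil$. Since $d \ge R$, Lemma~\ref{lem:copies} applies to each pattern with $\xi \le \frac12(16NQ)^{-k}$.

Let $\varphi$ be the indicator of the open Euclidean ball of radius $\sqrt m/4$ around the origin. Distinct codewords have Euclidean distance at least $\sqrt m/2$, so the functions $\varphi^z$ with $z \in \mathcal{C}$ are indicators of disjoint sets. In every realization of $Y$, each vertex $u$ therefore has a codeword $z$ with $\mu_u(\varphi^z) \le 1/Q$.

Call $u$ \emph{quiet} if $\mu_u(\varphi) \ge 1/2$. If all vertices of an edge are quiet, then some pattern of that edge, with all test functions equal to $\varphi$, has
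\[
D \ge 2^{-k} - e^\eps Q^{-k} \ge 2^{-k} - 4^{-k} \ge 4^{-k}.
\]
There are at most $(NQ)^k$ patterns. By Markov's inequality and a union bound, the probability that any of them has $D \ge 4^{-k}$ is at most $(NQ)^k16^k\xi \le 1/2$.

Thus, with probability at least $1/2$, the vertices that are not quiet form a vertex cover, and there are at least $N/2$ of them. Each has at least $R/2$ copies with squared norm at least $m/16$. It follows that
\[
\E\ell(Y) \ge \frac12 \cdot \frac N2 \cdot \frac R2 \cdot \frac m{16} = \frac d{128}. \qedhere
\]
\end{proof}

\end{document}
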